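# The Normal Denoising Loss Is a Likelihood Bound for Ridge Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Qiu and Tao proposed that a diffusion model generalizes through errors tangent to the log-density ridges of its training set. We determine where such errors can send a sample and how large that set is. The governing quantity is $\ell(x)$, the part of the denoising loss of $x$ that is normal to the $k$-dimensional ridge.

For a finite training set, $\ell$ is finite, up to ties, exactly at the points lying in the affine span of their own $k+1$ nearest neighbors. Samplers that lose part or all of the tangential score approach this set. For arbitrary data and arbitrary models we prove the Kraft-type inequality
$$\int_{\mathbb R^d}e^{-2\ell(x)}\,(2\pi)^{-k/2}e^{-|x|^2/2}\,d\mathcal H^k(x)\le1,$$
with equality for a plane through the origin. We also construct a random Lipschitz $k$-surface that contains each point $x$ of a given ball with probability at least $e^{-C(k)(1+\ell(x))}$. Neither bound involves the ambient dimension, the sample size, or any regularity of the data. Finally, for $n$ samples from a $C^2$ manifold, unseen points have bounded normal loss down to resolution $n^{-2/k}$, far below the sample spacing.

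## 1 Introduction

A diffusion model (Ho et al., 2020; Song et al., 2021) that fits its training objective exactly reproduces its training set. New samples therefore come from errors. He, Qiu and Tao (2026) split these errors using the ridges of the smoothed empirical density. Normal error controls how closely a sample aligns with the ridge, and tangential error controls how it slides along the ridge.

Their estimates are small-noise asymptotics for a fixed, well-separated training set, and they use smoothness and positive reach of the ridge. They leave a basic question open:

> *If a model errs only along the ridge, which points can it generate, and do those points form a surface of controlled size?*

Size is essential here. Any $n$ points lie on some surface, so a data-dependent manifold is informative only if its complexity can be bounded independently of $n$. Curvature and reach are poor tools for this, because empirical ridges can branch and break at every scale.

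We answer the question using the normal component of the denoising loss. The full loss is known to bound the likelihood of a point. We show that its normal component bounds the likelihood that a surface passes through that point.

The closest mathematical precedents are the traveling salesman and Reifenberg theorems of geometric measure theory, which build surfaces from square-summable deviations from flatness. Work on diffusion models usually goes the other way, assuming a manifold and deducing properties of the score. Appendix A compares both with our results. Specifically, we

1. identify the destination of tangential error as an explicit nearest-neighbor complex (Section 3.1);
2. bound the area of the set of points with small normal loss, and parametrize it by random Lipschitz maps, for all data and all models (Sections 3.2–3.3);
3. show that the ridge of a memorizing score predicts unseen data far below the sample spacing (Section 4).

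## 2 Preliminaries

**Diffusion models.** We index noise by the signal-to-noise ratio $t\in(0,T]$. Generation runs toward large $t$, and $1/T$ is the early-stopping variance. Let $X\sim\mu$ be compactly supported and let $Z\sim N(0,I_d)$ be independent of $X$. Write $p_t$ for the density of $X+Z/\sqrt t$, and $m_t(y),\Sigma_t(y)$ for the posterior mean and covariance of $X$. Then
$$\nabla\log p_t(y)=t(m_t(y)-y),\qquad \nabla^2\log p_t(y)=t^2\Sigma_t(y)-tI.$$
A learned denoiser $\hat m$ generates samples by
$$d(tY_t)=\hat m_t(Y_t)\,dt+dB_t.\tag{1}$$
This is the usual reverse SDE after rescaling and a time change (Montanari, 2023). For the variance-preserving process with signal coefficient $a$ and noise variance $h$, we have $t=a^2/h$.

**Ridge planes.** Fix $1\le k<d$. Let $P_t^\parallel(y)$ project onto the top $k$ eigenvectors of $\nabla^2\log p_t(y)$, with ties broken measurably, and let $P^\perp=I-P^\parallel$. Superscripts on vectors denote these projections. The *ridge plane* of $\mu$ is
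$$L_t(y)=m_t(y)+\operatorname{range}P_t^\parallel(y).$$
The ridge equation $P^\perp\nabla\log p_t(y)=0$ says that $y\in L_t(y)$. The error $e=\hat m-m$ is tangential exactly when $\hat m_t(y)\in L_t(y)$.

By principal component analysis, $L_t(y)$ minimizes the posterior mean of $\operatorname{dist}(X,L)^2$ over affine $k$-planes $L$. The minimum is $\operatorname{tr}(P^\perp\Sigma_t)$.

**Definition 2.1 (Normal loss).** A *plane field* is any Borel map $(t,y)\mapsto L_t(y)$ into the affine $k$-planes of $\mathbb R^d$. Its normal loss at $x$ is
$$\ell_T(x)=\frac12\int_0^Tf_t(x)\,dt,\qquad f_t(x)=\mathbb E\operatorname{dist}\big(x,L_t(x+Z/\sqrt t)\big)^2,\qquad \ell=\ell_\infty .$$

Ridge planes form a plane field. So do the planes through $\hat m_t(y)$ spanned by the leading singular directions of a network's Jacobian.

**Meaning of the normal loss.** By Girsanov's theorem, the full loss
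$$\tfrac12\int_0^T\mathbb E|x-\hat m_t(x+Z/\sqrt t)|^2dt$$
is the relative entropy of the noising path of $x$ with respect to (1). This is the path-space form of the negative evidence lower bound (Kingma et al., 2021), and it corresponds to the weight $w=1$ of He, Qiu and Tao.

Among denoisers with $\hat m_t(y)\in L_t(y)$, its minimum is $\ell_T(x)$, attained by projecting $x$ onto $L_t(y)$. Thus $-\ell_T(x)$ is the best likelihood bound that any tangential error can give to $x$.

**Notation.** Hausdorff measure $\mathcal H^k$ is normalized to agree with Lebesgue measure on $k$-planes. For an affine space $V$, $\Pi_V$ is the nearest-point projection and $Q_V$ is the linear projection onto its normal space. Constants $c,C$ may change between lines.

## 3 Geometric Properties of Aligned Samples

### 3.1 Step 1 - Locating the Samples

Let $\mu$ be uniform on $x_1,\dots,x_n$, where $n>k$ and any $k+1$ of the points are affinely independent. Let $\mathcal N(x)$ consist of the $k+1$ training points nearest to $x$, together with any tied with the last one. Define
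$$\mathcal C=\{x:x\in\operatorname{aff}\mathcal N(x)\},\qquad \mathcal C^\circ=\{x\in\mathcal C:|\mathcal N(x)|=k+1\}.$$

**Theorem 3.1 (Destination of tangential error).** The set $\mathcal C$ lies in finitely many $k$-planes. For the ridge planes of $\mu$, the following hold.

1. $\mathcal C^\circ\subset\{\ell<\infty\}\subset\mathcal C$.
2. Let $Y$ solve (1) on $[1,\infty)$, where $|\hat m_t(y)|\le C(1+|y|)$. Put $g=m_t(Y_t)-Y_t$ and evaluate $e$ along the path. Almost surely on the event
$$\int_1^\infty\Big[|e^\perp|^2+\big(|e^\parallel|^2-|g^\parallel|^2\big)_+\Big]\frac{dt}t<\infty,\tag{2}$$
the path is bounded and all its limit points lie in $\mathcal C$.
3. The denoiser $\hat m_t(y)=\Pi_{L_t(y)}y$ satisfies (2). Started from $p_1$, it converges with positive probability to a point of any given open set that meets $\mathcal C^\circ$.

Condition (2) allows the tangential error to have any direction and to be as large as the entire tangential drift. The denoiser in part 3 discards that drift altogether. The proof is in Appendix B.

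### 3.2 Step 2 - Bounding the Area

The complex $\mathcal C$ acquires more pieces as $n$ grows. The next theorem shows that the part with small loss nevertheless has bounded area.

**Theorem 3.2 (Kraft inequality for ridges).** Let $L$ be any plane field.

1. For every compactly supported $X$ and every $T<\infty$,
$$I(X;X+Z/\sqrt T)\le\frac k2\log\Big(1+\frac{T\,\mathbb E|X-\mathbb EX|^2}{k}\Big)+2\,\mathbb E\ell_T(X).\tag{3}$$
2. For every $a\in\mathbb R^d$ and $s>0$,
$$\int_{\mathbb R^d}e^{-2\ell(x)}\,\frac{e^{-|x-a|^2/2s}}{(2\pi s)^{k/2}}\,d\mathcal H^k(x)\le1.\tag{4}$$

If $L$ is a fixed plane through $a$, then (4) is an equality. Taking $s=R^2/k$ gives
$$\mathcal H^k\big(\{\ell\le K\}\cap B(a,R)\big)\le e^{2K}(2\pi eR^2/k)^{k/2}.$$
The right side is $O(\sqrt k\,e^{2K})$ times the area of a flat disk of radius $R$. This one bound covers all tangential errors simultaneously.

For a training set, (3) also limits how early the exact sampler can commit to one example. The posterior entropy of the example's index is at least $\log n$ minus the right side of (3).

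**Remark 3.1 (Constant and training weight).** The factor $2$ in (4) cannot be replaced by a number below $1$. The likelihood weight is also necessary. If $dt$ in Definition 2.1 is replaced by $w(t)\,dt$, with $0\le w\le1$ and $w(t)\to0$, the integral in (4) can be infinite. This includes the weights $h$ and $h^2$.

Appendix C proves the theorem and the remark.

### 3.3 Step 3 - Parametrizing the Surface

A set of bounded area can still be a fractal dust. The following theorem supplies actual parametrizations.

**Theorem 3.3 (Likelihood bound for surfaces).** There is a constant $C=C(k)$ with the following property. For every $d>k$, $R>0$, $T\in(0,\infty]$ and every plane field, there is a random $R$-Lipschitz map $G:[0,1]^k\to B(0,R)$ such that
$$\mathbb P\bigg(\operatorname{dist}(x,\operatorname{im}G)\le C\sqrt{\frac{1+\ell_T(x)}T}\bigg)\ge e^{-C(1+\ell_T(x))}$$
for every $x\in B(0,R)$ with $\ell_T(x)<\infty$. For $T=\infty$, the event is $x\in\operatorname{im}G$.

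The law of $G$ does not depend on $x$. It therefore applies equally to training points, test points and generated samples.

**Corollary 3.1 (A latent representation).** Let $\nu$ be a law on $B(0,R)$ with $\nu(\ell_T\le K)\ge1-\eta$, where $0<\eta<1/2$. There is a map from $[0,1]^k$ to $\mathbb R^d$, with Lipschitz constant at most $Re^{C(1+K)}\log^{1/k}(e/\eta)$, whose image passes within $C\sqrt{(1+K)/T}$ of a set of $\nu$-mass at least $1-2\eta$.

The proof, in Appendix D, uses a dichotomy at each location and scale. If the points with small loss contain a well-spread simplex, they determine a plane, and projecting onto it distorts distances only to second order. Otherwise they lie near a $(k-1)$-plane. There is then spare room in $\mathbb R^k$, so we can cut the set into pieces and magnify them. A random threshold defines "small", and makes the magnification offset the distortion.

## 4 From the Training Set to Unseen Data

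The empirical denoiser starts copying when the noise scale falls below the sample spacing $n^{-1/k}$. Its ridge planes remain predictive down to the square of that scale.

**Theorem 4.1 (The memorizing ridge generalizes).** Let $X,X_1,\dots,X_n$ be i.i.d. with a positive continuous density on a compact $k$-dimensional $C^2$ submanifold $M\subset\mathbb R^d$ without boundary. Build $\ell_T$ and $\mathcal C^\circ$ from $X_1,\dots,X_n$ alone. For every $\eta>0$ there is a constant $C$ such that, for all large $n$, with probability at least $1-\eta$,
$$\ell_T(X)\le C(1+Tn^{-4/k})\quad\text{for all }T,$$
$$\operatorname{dist}(X,\mathcal C^\circ)\le Cn^{-2/k},\qquad \min_i|X-X_i|\ge n^{-1/k}/C.$$

The proof is in Appendix E. Take $T=n^{4/k}$ in Theorem 3.3. A bounded number of random surfaces, constructed from the training set, then pass within $O(n^{-2/k})$ of most unseen points. Up to a logarithm, $n^{-2/k}$ is the minimax scale for estimating a $C^2$ manifold (Kim and Zhou, 2015). Our guarantee concerns a typical test point rather than Hausdorff distance.

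## 5 Conclusions and Limitations

The normal loss locates the points that tangential error can generate, bounds their area, and places them on Lipschitz surfaces. The last two conclusions hold without a manifold hypothesis and without regularity of the ridge.

We do not prove that a particular training algorithm makes the normal error small. To apply Corollary 3.1 to a trained model, one must bound or measure the normal loss of its samples. The surfaces in Theorem 3.3 may intersect themselves, and our $C(k)$ is very large. The best factor in (4) lies in $[1,2]$, and we have not determined it.

## A Related Work

**Diffusion models and manifolds.** The time-dependent ridge and the directional splitting of the loss are due to He, Qiu and Tao (2026). We take the normal space at the noisy input, which avoids projecting onto the ridge. Stanczuk et al. (2024) recover the dimension of an assumed manifold from the score. Chen (2025) and Farghly et al. (2025) show that smoothing the score spreads mass along a subspace or manifold. Shen, Hsieh and He (2026) obtain coverage below the sample spacing using a function class built from distance functions. Theorems 3.2 and 3.3 assume no manifold, and Theorem 4.1 uses the unregularized empirical score.

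**Ridge estimation.** Genovese et al. (2014) and Qiao and Yao (2026) estimate manifolds by ridges at bandwidths above the sample spacing. Below that spacing the rescaled Hessian tends to $-I$ (Zhao and Ni, 2026). Our results show that its eigenspaces still carry geometric information. The sampler in Theorem 3.1(3) is a stochastic, annealed form of subspace constrained mean shift (Ozertem and Erdogmus, 2011).

**Square functions.** The normal loss is a posterior analogue of the square function of Jones (1990). Lerman (2003) and Badger and Schul (2017) construct curves carrying general measures. For $k\ge2$, the parametrization of David and Toro (2012) requires coherent approximating planes, and the criterion of Azzam and Tolsa (2015) requires positive finite upper density. Badger and Schul (2023) discuss the scarcity of other parametrization methods.

Naber and Valtorta (2017) and Edelen, Naber and Valtorta (2019) prove measure bounds from square functions normalized by $r^k$. The latter bounds are independent of the ambient dimension. Theorem 3.2 has explicit constants and an equality case. Theorem 3.3 is pointwise and allows the planes to be incoherent.

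**Borrowed ideas.** The trace inequality in Appendix C follows the proof of concavity of entropy power (Villani, 2000), and the passage to area uses the Shannon lower bound. Appendix D uses Reifenberg's averaged projections with the quadratic distortion estimate of David and Toro. Packing lower-dimensional pieces into spare room goes back to Martín and Mattila (1988).

## B Analysis of Step 1

**Lemma B.1.** Fix $x$ and put $A=\operatorname{aff}\mathcal N(x)$. There are $c,C>0$ such that, for $|y-x|\le c$ and all $t>0$,
$$\operatorname{dist}(m_t(y),A)+\|Q_AP_t^\parallel(y)\|\le Ce^{-ct}.$$

*Proof.* Let $\omega$ be the smallest posterior weight on $\mathcal N(x)$. Every other training point is strictly farther from $x$, so for $y$ near $x$ its weight is at most $\omega e^{-ct}$. Hence
$$\operatorname{dist}(m_t,A)\le Ce^{-ct},\qquad\operatorname{tr}(Q_A\Sigma_t)\le C\omega e^{-ct}.$$
Also, $\Sigma_t$ dominates $\omega$ times the scatter matrix of $k+1$ affinely independent points. Its $k$th eigenvalue is therefore at least $c\omega$. Each leading eigenpair $(\lambda_i,v_i)$ satisfies $\lambda_i|Q_Av_i|^2\le\operatorname{tr}(Q_A\Sigma_t)$, so $|Q_Av_i|^2\le Ce^{-ct}$. ∎

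*Proof of Theorem 3.1.* Fix the set $\mathcal N(x)$ and its subset $\mathcal N'$ of farthest points. Equidistance from $\mathcal N'$ determines the component of $x$ along $\operatorname{aff}\mathcal N'$. Within $\operatorname{aff}\mathcal N(x)$, this leaves at most $|\mathcal N(x)\setminus\mathcal N'|\le k$ dimensions. So $\mathcal C$ lies in finitely many $k$-planes.

*Part 1.* If $x\notin\mathcal C$, Lemma B.1 gives a neighborhood $O$ of $x$ such that
$$\operatorname{dist}(z,L_t(y))\ge c\quad\text{for all }y,z\in O\text{ and all large }t.\tag{5}$$
Thus $\ell(x)=\infty$. If $x\in\mathcal C^\circ$, then $A$ is a $k$-plane containing $x$, and the lemma gives
$$\Pi_{L_t(y)}z=\Pi_Az+O(e^{-ct})\quad\text{for }y,z\text{ near }x.\tag{6}$$
The distance from $x$ to any ridge plane is at most $\max_i|x-x_i|$. Gaussian tails now give $f_t(x)\le Ce^{-ct}$.

*Part 2.* Define
$$U_t(y)=-\frac1t\log\Big(\frac1n\sum_ie^{-t|y-x_i|^2/2}\Big)\ge\tfrac12\min_i|y-x_i|^2.$$
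Then $\nabla U_t=y-m_t$ and $\Delta U_t\le d$. Monotonicity of power means gives $\partial_tU_t\le0$. Equation (1) reads $dY=(g+e)\,dt/t+dB/t$. Since $-\langle g,g+e\rangle\le(|e|^2-|g|^2)/2$, Itô's formula gives
$$U_t(Y_t)+\frac12\int_1^t|g^\perp|^2\frac{du}u\le U_1(Y_1)+\frac d2+\frac12\int_1^t\big(|e|^2-|g^\parallel|^2\big)_+\frac{du}u+\mathcal M_t,$$
where $\mathcal M$ is a continuous local martingale.

On the event (2), $\mathcal M$ is bounded below, so it converges almost surely. Consequently $Y$ is bounded and $\int_1^\infty|g^\perp|^2dt/t<\infty$.

The drift $g+e$ is then bounded, and $\int dB/t$ converges. Hence $Y$ is uniformly continuous as a function of $\log t$. A limit point outside $\mathcal C$ would make $Y$ spend infinite logarithmic time in the set $O$ of (5). This is impossible because $|g^\perp|=\operatorname{dist}(Y_t,L_t(Y_t))$.

*Part 3.* Here $e=-g^\parallel$, so (2) holds. The drift has linear growth. Girsanov's theorem therefore gives a weak solution, and $Y_{t_0}$ has full support for each $t_0$.

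While the path stays near $x\in\mathcal C^\circ$, (6) gives
$$(I-Q_A)(Y_t-Y_{t_0})=(I-Q_A)\int_{t_0}^t\frac{dB_u}u+O(e^{-ct_0}),$$
$$tQ_A(Y_t-x)=t_0Q_A(Y_{t_0}-x)+Q_A(B_t-B_{t_0})+O(e^{-ct_0}).$$
The error terms are absolutely convergent integrals. Fix a small ball around $x$, take $t_0$ large, and condition on $Y_{t_0}$ being sufficiently close to $x$. With probability at least $1/2$ the path then stays in the ball and converges. ∎

## C Analysis of Step 2

*Proof of Theorem 3.2(1).* Let $\Sigma_t$ be the posterior covariance of $X$. Let $M(t)=\mathbb E\operatorname{tr}\Sigma_t$, and let $N(t)$ be the expected sum of its $d-k$ smallest eigenvalues. Principal component analysis gives $N(t)\le\mathbb Ef_t(X)$ for every plane field.

We use two standard identities (Guo et al., 2005; Eldan, 2020):
$$I(X;X+Z/\sqrt T)=\tfrac12\int_0^TM\,dt,\qquad M'=-\mathbb E\operatorname{tr}\Sigma_t^2.$$
Cauchy–Schwarz on the top $k$ eigenvalues gives
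$$M'\le-(M-N)^2/k\le-M(M-2N)/k.$$
With $u=(T-t)M/k$, it follows that
$$\frac d{dt}\,k\log(1+u)\le\frac{-M-u(M-2N)}{1+u}\le-M+2N.$$
Integrating over $[0,T]$ proves (3). ∎

For part 2 we need two classical facts. Write $\omega_k$ for the volume of the unit $k$-ball.

- A Borel set of infinite $\mathcal H^k$-measure has compact subsets of arbitrarily large finite measure (Davies, 1952).
- If $\mathcal H^k(A)<\infty$, then at almost every $x\in A$ the ratio $\mathcal H^k(A\cap B)/(\omega_kr^k)$ has upper limit at most $1$ over balls $B\ni x$ of radius $r\to0$ (Falconer, 1985, Theorem 2.3).

*Proof of Theorem 3.2(2).* Let $W$ be the integrand, and suppose its integral exceeds $1$. By monotone convergence and the first fact, there is a bounded Borel set $A$ of finite measure, on which $\ell$ is bounded, with $z_A:=\int_AW\,d\mathcal H^k>1$.

Choose $\eta>0$ with $z_A>1+\eta$. By the second fact we may shrink $A$, keeping this inequality, so that $\mathcal H^k(A\cap B)\le(1+\eta)\omega_kr^k$ for all balls of radius $r\le r_0$. Integration over level sets gives, as $T\to\infty$,
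$$\sup_z\int_Ae^{-T|x-z|^2/2}\,d\mathcal H^k(x)\le(1+\eta+o(1))(2\pi/T)^{k/2}.$$

Let $X$ have density $q=W/z_A$ on $A$, and put $H=-\mathbb E\log q(X)$. Apply the Donsker–Varadhan inequality to each posterior, with test function $-T|x-m_T(y)|^2/2-\log q(x)$. Averaging gives
$$I(X;X+Z/\sqrt T)\ge H-\frac{TM(T)}2+\frac k2\log\frac T{2\pi}-\log(1+\eta)-o(1).$$
By (3), $\int_0^TM\le k\log T+O(1)$, so $\liminf TM(T)\le k$. Comparing the last display with (3) along a suitable sequence yields
$$H\le\frac k2\log\frac{2\pi eM(0)}k+2\mathbb E\ell(X)+\log(1+\eta).$$
On the other hand, the definition of $q$ gives
$$H=\log z_A+2\mathbb E\ell(X)+\frac k2\log(2\pi s)+\frac{\mathbb E|X-a|^2}{2s}\ge\log z_A+2\mathbb E\ell(X)+\frac k2\log\frac{2\pi eM(0)}k.$$
Hence $z_A\le1+\eta$, a contradiction. ∎

*Proof of Remark 3.1.* Work in $\mathbb R^k\times\mathbb R$. Given a bounded scalar variable $V$, use the horizontal plane whose height is the posterior mean of $V$ given the last coordinate. The loss depends only on height. Its $w$-weighted mean is $\int w\,dI$, where $I(t)=I(V;V+Z_1/\sqrt t)$.

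If $V$ is uniform on $n$ heights close to $0$, the unweighted mean is $\log n$. By Jensen's inequality, replacing $2$ by $c<1$ in (4), with $a=0$, gives an integral of at least $(1-o(1))n^{1-c}$.

Now suppose $w\to0$. Choose $t_i\uparrow\infty$ with $w\le2^{-i}$ on $[t_i,\infty)$. Let $V=\sum_ia_i\xi_i$ with independent fair bits $\xi_i$, where $0<a_{i+1}\le a_i/3$ and $a_i\le t_i^{-1/2}$. Conditioning on the first $i$ bits shows that $I(t_{i+1})\le i+1$, so $\int w\,dI<\infty$. Since $V$ has no atoms, the weighted loss is finite on uncountably many parallel planes. The integral in (4) is then infinite. ∎

## D Analysis of Step 3

### D.1 Reductions

Rescale so that $R=1$. Let $\mathcal G$ be the compact space of $1$-Lipschitz maps $[0,1]^k\to B(0,1)$. It suffices to prove the following.

**Claim.** Let $T<\infty$, let $K\ge1$ be an integer, and let $E\subset\{|x|\le1:2\ell_T(x)\le K\}$ be finite. There is a random $G\in\mathcal G$ with
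$$\mathbb P\big(\operatorname{dist}(x,\operatorname{im}G)\le C\sqrt{K/T}\big)\ge e^{-CK}\qquad(x\in E).$$

Indeed, each inequality defines a weakly closed set of laws on $\mathcal G$, so compactness removes the finiteness of $E$. For $E=\{|x|\le1:2\ell(x)\le K\}$, the sets of admissible laws decrease as $T\to\infty$. A law in their intersection handles $T=\infty$. Mixing over $K$ with weights $2^{-K}$ gives Theorem 3.3.

Set $\rho=2400^{-k}$ and $r_j=\rho^j$. Let $\epsilon>0$ be sufficiently small in terms of $k$. Until Section D.5, constants depend on $k$ but not on $\epsilon$.

Put $\bar\kappa=3K/\epsilon^2$, and let $J$ be the largest integer with $Tr_J^2\ge4\bar\kappa$. We may assume $J\ge1$, since otherwise a constant map proves the claim.

A set is *$s$-separated* if its pairwise distances exceed $s$. An *$s$-net* is a maximal $s$-separated subset.

### D.2 Geometry at One Scale

For $x\in E$ and $0\le j\le J$, define
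$$b_j(x)^2=\int_{r_j^{-2}}^T\frac{f_t(x)}{tr_j^2}\,dt,\qquad \kappa_j(x)=1+\Big\lfloor r_j^2\,\operatorname{Leb}\{t\le T:f_t(x)>\epsilon^2r_j^2\}\Big\rfloor.$$
Summing geometric series gives
$$\sum_jb_j^2\le2K,\qquad\sum_j(\kappa_j-1)\le2K/\epsilon^2.\tag{7}$$
Also $b_{j+1}\le b_j/\rho$ and $\kappa_j\le\bar\kappa$.

For $1\le\Lambda\le2\bar\kappa$, let $\pi_x^{j,\Lambda}$ be the law of the plane $L=L_t(x+Z/\sqrt t)$ when $t$ is uniform on $[\Lambda r_j^{-2},2\Lambda r_j^{-2}]$. Cauchy–Schwarz for the Gaussian likelihood ratio gives, for every event $\mathcal A$,
$$\pi_x^{j,\Lambda}(\mathcal A)^2\le e^{2\Lambda|x-y|^2/r_j^2}\,\pi_y^{j,\Lambda}(\mathcal A).\tag{8}$$
Markov's inequality gives
$$\pi_x^{j,\Lambda}\big(\operatorname{dist}(x,L)>sr_j\big)\le2b_j(x)^2/s^2,\tag{9}$$
$$\pi_x^{j,2\kappa}\big(\operatorname{dist}(x,L)\le2\epsilon r_j\big)\ge3/8\qquad(\kappa_j(x)\le\kappa\le\bar\kappa).\tag{10}$$
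For (10), note that $f_t(x)\le\epsilon^2r_j^2$ on at least half of the time window.

A *$j$-frame* is a tuple $y_0,\dots,y_k\in E$ with $\operatorname{dist}(y_i,\operatorname{aff}(y_0,\dots,y_{i-1}))>r_{j+1}$ for every $i\ge1$. Its *weight* is $\max_ib_j(y_i)$. We define:

- $\alpha_j(x)$, the least weight of a $j$-frame in $B(x,10r_j)$, or $\infty$ if there is none;
- $V_j(x)$, the affine span of a least-weight $j$-frame in $B(x,30r_j)$, when one exists.

Compare $k$-planes by
$$\mathsf D_{x,j}(V,W)=\|Q_V-Q_W\|+|\Pi_Vx-\Pi_Wx|/r_j.$$
Moving $x$ by $O(r_j)$, or replacing $j$ by $j+1$, changes this by a bounded factor. If $V$ is spanned by a $j$-frame $(y_i)$ in $B(x,50r_j)$, then
$$\mathsf D_{x,j}(V,W)\le C\max_i\operatorname{dist}(y_i,W)/r_j.\tag{11}$$
Indeed, Gram–Schmidt writes each unit vector parallel to $V$ as a combination of the $y_i-y_0$ with coefficients $O(1/r_j)$. For planes of equal dimension, $\|Q_V-Q_W\|=\|Q_W(I-Q_V)\|$.

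**Lemma D.1.** Let $j<J$ and $x\in E$. In parts 2–4 assume $\alpha_j(x)<\infty$.

1. For $1\le\kappa\le\bar\kappa$, an $r_{j+1}$-separated subset of $\{\kappa_j\le\kappa\}\cap B(x,30r_j)$ has at most $e^{C\kappa}$ points.
2. For $y\in E\cap B(x,50r_j)$, we have $\operatorname{dist}(y,V_j(x))\le Cr_j(\alpha_j(x)+b_{j+1}(y))$.
3. For $y\in E\cap B(x,20r_j)$, we have $\mathsf D_{x,j}(V_j(x),V_j(y))\le C\alpha_j(x)$. If $\alpha_{j+1}(x)<\infty$, then also $\mathsf D_{x,j}(V_j(x),V_{j+1}(x))\le C(\alpha_j(x)+\alpha_{j+1}(x))$.
4. If $\operatorname{dist}(x,V_j(x))>4\epsilon r_j$, then $\alpha_j(x)^2\ge\epsilon^2e^{-C\kappa_j(x)}$.

*Proof.* (1) By (8) and (10), each point of the subset is within $2\epsilon r_j\le r_{j+1}/4$ of $L\sim\pi_x^{j,2\kappa}$ with probability at least $e^{-C\kappa}$. By a volume count in $L$, one plane is that close to at most $C$ of the points. Sum over the points.

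(2) Draw $L\sim\pi_x^{j+1,1}$. Let $z$ range over $y$ and the frame spanning $V_j(x)$. By (8) and (9), with $C$ large, all $k+2$ inequalities $\operatorname{dist}(z,L)\le Cr_jb_{j+1}(z)$ hold together with positive probability. The frame has weight at most $\alpha_j(x)$. Apply (11) and the triangle inequality.

(3) Since $B(x,10r_j)\subset B(y,30r_j)$, the frame spanning $V_j(y)$ has weight at most $\alpha_j(x)$. Apply part 2 to its vertices and then use (11). The same argument applies to the frame spanning $V_{j+1}(x)$.

(4) Draw $L\sim\pi_x^{j,2\kappa_j(x)}$. By (10), $\mathsf D_{x,j}(V_j(x),L)\ge2\epsilon$ with probability at least $3/8$. By (11), some fixed vertex of the frame is therefore farther than $c\epsilon r_j$ from $L$ with probability at least $3/(8k+8)$. Now (8) and (9) give $c\le e^{C\kappa_j(x)}\alpha_j(x)^2/\epsilon^2$. ∎

By part 2, we can fix $C_*\ge4$ such that $\alpha_j(x),b_j(x)\le\epsilon$ implies
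$$\operatorname{dist}(x,V_j(x))\le C_*\epsilon r_j.\tag{12}$$

### D.3 Random Thinning

At each level $j<J$ make the following two choices. All choices are independent.

**Threshold.** Draw $\tau_j\ge0$ with $\tau_j^2$ uniform on $[0,\epsilon^2]$. Call $x$ *flat* at level $j$ if $\alpha_j(x)<\tau_j$, and *thin* otherwise.

**Rescue.** Draw an integer $\kappa\ge1$ with probability $2^{-\kappa}$. If $\kappa>\bar\kappa$, do nothing. Otherwise take an $r_{j+1}$-net of $\{\kappa_j\le\kappa\}$. By Lemma D.1(1), it can be colored greedily with at most $e^{C\kappa}$ colors so that each color class is $30r_j$-separated. Choose a color uniformly. Points within $r_{j+1}$ of that class are *rescued*.

A point $x$ *survives* level $j$ if both of the following hold:

- $b_j(x)<\tau_j$, or $x$ is rescued;
- $x$ is thin, or (12) holds.

Let $F$ be the set of points surviving every level.

The inequality $b_j(x)<\tau_j$ implies both conditions. So if $b_j(x)^2\le\epsilon^2/2$, the survival probability at level $j$ is at least $e^{-2b_j(x)^2/\epsilon^2}$.

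By (7), there are at most $4K/\epsilon^2$ other levels. At such a level, $x$ is rescued with probability at least $e^{-C\kappa_j(x)}$. Independently, the second condition holds with probability at least $e^{-C\kappa_j(x)}$, by Lemma D.1(4). Multiplying and using (7),
$$\mathbb P(x\in F)\ge p:=e^{-CK/\epsilon^2}\qquad(x\in E).\tag{13}$$

Near a thin point, the survivors occupy little room. Put $N=2(8/\rho)^{k-1}$.

**(T)** If $x$ is thin at level $j$, every $5r_{j+1}$-separated subset of $F\cap B(x,10r_j)$ has at most $N$ points.

To see this, note that the points of this ball with $b_j<\tau_j$ contain no frame. Greedy selection places them within $r_{j+1}$ of a $(k-1)$-plane. A volume count bounds their contribution by $(8/\rho)^{k-1}$. The rescued points in the ball are all within $r_{j+1}$ of a single net point, so they contribute at most one more.

Since $2N(300\rho)^k=1/2$, we also have:

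**(R)** A $k$-disk of radius $r_j$ cannot be covered by $2N$ balls of radius $300r_{j+1}$.

### D.4 Flattening the Survivors

Put $a_j(x)=\alpha_j(x)$ if $x$ is flat at level $j$, and $a_j(x)=0$ if it is thin or $j=J$. For a constant $C_1$ chosen below, define $\gamma_J=1$ and
$$\gamma_j(x)=\begin{cases}\min\{1,2\gamma_{j+1}(x)\},&x\text{ thin at level }j,\\ e^{-C_1(a_j(x)^2+a_{j+1}(x)^2)}\gamma_{j+1}(x),&x\text{ flat at level }j.\end{cases}$$
Let $c_0=\rho/10$.

**Lemma D.2.** Let $S\subset F$ be $10r_{J-1}$-separated, and let $S_j$ be its set of flat points at level $j$.

**(A$_j$)** For $j\le J$, every $U\subset S$ of diameter at most $10r_j$ admits a map $\Phi:U\to B(0,16r_j)\subset\mathbb R^k$ with
$$|\Phi(x)-\Phi(y)|\ge\tfrac12c_0\gamma_j(x)|x-y|.$$

**(B$_j$)** For $j<J$, there is a map $z_j:S_j\to\mathbb R^d$ such that, for $x,y\in S_j$:

1. $|z_j(x)-x|\le4r_{j+1}$;
2. $\operatorname{dist}(z_j(x),V_j(x))\le C_2a_j(x)r_j$;
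3. $|Q_{V_j(x)}(z_j(x)-z_j(y))|\le C_2a_j(x)|z_j(x)-z_j(y)|$ if $|x-y|\le10r_j$;
4. $|z_j(x)-z_j(y)|\ge c_0\gamma_j(x)|x-y|$.

*Proof.* We use downward induction on $j$. The constants are chosen in the order $C_2,C_1,\epsilon$. Property 4 follows from property 1 when $|x-y|>10r_j$, so only closer pairs need attention.

Separation makes (A$_J$) and (A$_{J-1}$) trivial. It also gives (B$_{J-1}$) with $z_{J-1}(x)=\Pi_{V_{J-1}(x)}x$. Now let $j\le J-2$, and abbreviate $r=r_j$, $u=r_{j+1}$, $s=r_{j+2}$.

*Placing the thin pieces.* We first define an intermediate map $w$ on $S_j$. On $S_j\cap S_{j+1}$, put $w=z_{j+1}$.

Take a $5s$-net of $S_j\setminus S_{j+1}$, and divide that set into pieces by assigning each point to a net point $o$ within $5s$. Each piece has a chart $\Phi_o$ from (A$_{j+2}$).

Successively choose points $q_o\in V_j(o)$ within $u$ of $\Pi_{V_j(o)}o$. Require $q_o$ to be farther than $300s$ from

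- every point of a $5s$-net of $S\cap B(o,10u)$, and
- every previously chosen $q_{o'}$ with $|o'-o|\le10u$.

Each family has at most $N$ members by (T), so (R) permits the choice. On the piece of $o$, set $w=q_o+8\iota_o\Phi_o$, where $\iota_o$ is a linear isometry onto the direction space of $V_j(o)$. The image of the piece lies within $128s$ of $q_o$. By (12), $|w(x)-x|\le2u$ throughout $S_j$.

Fix distinct $x,y\in S_j$ with $|x-y|\le10r$. Write $v=w(x)-w(y)$, $Q=Q_{V_j(x)}$ and $\beta=a_j(x)+a_{j+1}(x)$. By Lemma D.1(3) and (B$_{j+1}$), both $w(x)$ and $w(y)$ lie within $C\epsilon r$ of $V_j(x)$. There are three cases.

- **(a)** Both points lie in $S_{j+1}$ and $|x-y|\le10u$. Then (B$_{j+1}$) and Lemma D.1(3) give
$$|v|\ge c_0\gamma_{j+1}(x)|x-y|,\qquad|Qv|\le C\beta|v|,\qquad\operatorname{dist}(w(x),V_j(x))\le C\beta r.$$
- **(b)** They lie in the same piece. Then $|v|\ge4c_0\gamma_{j+2}(x)|x-y|\ge2c_0\gamma_j(x)|x-y|$, and $v$ is parallel to $V_j(o)$.
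- **(c)** In every other case $|v|\ge s$. This follows from the choice of the $q_o$, or from property 1 of $z_{j+1}$ if both points lie in $S_{j+1}$. Since $|x-y|\le|v|+4u$, we get $|v|\ge2c_0|x-y|$.

In all three cases $|Qv|\le C\epsilon|v|$.

*Projecting to the coarser scale.* Take an $r$-net of $S_j$, with points denoted by $i$. The net points within $20r$ of $x$ lie within $C\epsilon r\le r/4$ of $V_j(x)$, so there are at most $C$ of them. Put
$$\chi_i(x)=(3-|w(x)-i|/r)_+,\qquad\psi_i=\chi_i\Big/\sum_{i'}\chi_{i'},\qquad z_j(x)=\sum_i\psi_i(x)\Pi_{V_j(i)}w(x).$$
The denominator is at least $1$. For our pair $x,y$, only net points within $20r$ of $x$ contribute, and
$$\sum_i|\psi_i(x)-\psi_i(y)|\le C|v|/r.$$

By Lemma D.1(3), each contributing affine map $\Pi_{V_j(i)}-\Pi_{V_j(x)}$ has Lipschitz constant at most $Ca_j(x)$, and has norm at most $Ca_j(x)r$ at $w(x)$. Hence
$$|z_j(x)-\Pi_{V_j(x)}w(x)|\le C_3a_j(x)r,\qquad|z_j(x)-z_j(y)-(I-Q)v|\le C_3a_j(x)|v|.$$
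The constant $C_3$ does not depend on $C_1$ or $C_2$, so we may set $C_2=2C_3$. For small $\epsilon$, these bounds give $|z_j(x)-z_j(y)|\ge|v|/2$. They prove properties 1–3, and property 4 in cases (b) and (c).

For case (a), write $Q_i=Q_{V_j(i)}$ and $n_i=w(x)-\Pi_{V_j(i)}w(x)$. Then $n_i=Q_in_i$, $|n_i|\le C\beta r$ and $|Q_iv|\le C\beta|v|$. We have the identity
$$z_j(x)-z_j(y)=v-\sum_i\psi_i(y)Q_iv-\sum_i(\psi_i(x)-\psi_i(y))\,n_i.$$
Take the inner product with $v$, using $\langle Q_iv,v\rangle=|Q_iv|^2$ and $\langle n_i,v\rangle=\langle n_i,Q_iv\rangle$. This gives
$$|z_j(x)-z_j(y)|\ge(1-C\beta^2)|v|.$$
Property 4 follows for $C_1$ large and $\epsilon$ small. This proves (B$_j$).

*Building the chart.* Let $U$ have diameter at most $10r$. If it contains a flat point $x_*$, identify the direction space of $V_j(x_*)$ with $\mathbb R^k$, and set
$$\Phi(x)=(I-Q_{V_j(x_*)})(z_j(x)-x_*)\qquad(x\in U\cap S_j).$$
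These images lie in $B(0,11r)$. By property 3 and Lemma D.1(3), the projection shrinks distances by a factor of at most $2$.

Divide the thin points of $U$ into pieces using a $5u$-net. By (T) there are at most $N$ pieces. By (R) we can give them $300u$-separated centers in $B(14re_1,r)\subset\mathbb R^k$. At each center, place the piece's chart from (A$_{j+1}$), magnified by $8$.

The whole image lies in $B(0,16r)$. Within a piece, the required inequality follows from $\gamma_j\le2\gamma_{j+1}$. Every remaining pair has images at distance at least $u\ge c_0|x-y|$. This proves (A$_j$). ∎

### D.5 Completing the Proofs

*Proof of Theorem 3.3.* Fix $x\in E$. Let $\xi_j=1/2$ if $x$ is thin at level $j$, and $\xi_j=e^{2C_1\alpha_j(x)^2}$ if it is flat. These variables are independent.

The thin case has probability $q=\min\{1,\alpha_j(x)^2/\epsilon^2\}$. If $2C_1\epsilon^2\le1/2$, then
$$\mathbb E\xi_j\le q/2+(1-q)e^{q/2}\le1.$$
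Unrolling the definition of $\gamma_0$ gives
$$1/\gamma_0(x)\le2\max_{0\le l\le J}\prod_{j<l}\xi_j.$$
The products form a nonnegative supermartingale, so the maximal inequality gives $\mathbb P(\gamma_0(x)<p/4)\le p/2$. By (13), each $x\in E$ belongs to $F^*=\{x\in F:\gamma_0(x)\ge p/4\}$ with probability at least $p/2$.

Let $S$ be a $10r_{J-1}$-net of $F^*$, and apply (A$_0$) with $U=S$. The inverse of $\Phi$ is $C/p$-Lipschitz. By Kirszbraun's theorem it extends to $[-16,16]^k$ with the same constant. Compose the extension with the projection onto $B(0,1)$.

Divide this cube into at most $(C/p)^k$ equal subcubes, small enough that each restriction is $1$-Lipschitz when rescaled to $[0,1]^k$. Let $G$ be a uniformly chosen restriction. Then
$$\mathbb P\big(\operatorname{dist}(x,\operatorname{im}G)\le10r_{J-1}\big)\ge(p/2)(p/C)^k.$$
Now fix $\epsilon=\epsilon(k)$. The definition of $J$ gives $r_{J-1}\le C\sqrt{K/T}$, and the probability is at least $e^{-CK}$. This proves the claim. ∎

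*Proof of Corollary 3.1.* Draw $N'=\lceil e^{C(1+K)}\log(1/\eta)\rceil$ independent maps from Theorem 3.3. The expected $\nu$-mass farther than $C\sqrt{(1+K)/T}$ from all their images is at most $2\eta$. Fix a realization achieving this bound.

Place the domains in subcubes of $[0,1]^k$ whose side lengths and mutual gaps are at least $1/(2\lceil N'^{1/k}\rceil)$. The combined map is $4R\lceil N'^{1/k}\rceil$-Lipschitz. Extend it by Kirszbraun's theorem. ∎

## E From the Training Set to Unseen Data

*Proof of Theorem 4.1.* By Fatou's lemma it suffices to condition on $X=x$ and allow constants to depend on $x$. Put $\Delta=n^{-1/k}$, and label the training points so that the distances $D_i=|X_i-x|$ increase. Every $z\in M$ lies within $C|z-x|^2$ of the tangent plane at $x$.

For a small fixed $r_0$, a large $A$ and all large $n$, the following hold with probability at least $1-\eta$.

- **(E1)** For every $r>0$, $\#\{i:D_i\le r\}\le A(r/\Delta)^k$.
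- **(E2)** $D_{k+1}\le A\Delta$ and $D_{k+2}-D_{k+1}\ge\Delta/A$. The tangential projections of $X_1,\dots,X_{k+1}$ form a simplex whose heights are at least $\Delta/A$.
- **(E3)** For every $r\in[A\Delta,r_0]$, the ball $B(x,r)$ contains $k+1$ groups of at least $c(r/\Delta)^k$ training points each. Any choice of one point per group has a convex combination within $Cr^2$ of $x$.

Here (E1) follows from Daniels' (1945) inequality $\mathbb P(\sup F_n/F>a)\le1/a$ for an empirical distribution function. For (E2), the points $(X_i-x)/\Delta$ converge to a homogeneous Poisson process on the tangent space. Its points almost surely have distinct norms and are in general position. For (E3), use neighborhoods of radius $cr$ of the vertices of a regular tangent simplex centered at $x$. Apply Chernoff's bound and sum the failure probabilities $Ce^{-c(r/\Delta)^k}$ over dyadic $r$.

From now on constants may depend on $A$. Let $V=\operatorname{aff}(X_1,\dots,X_{k+1})$. By (E2), the tangential projection of $z\in M$ is an affine combination of the projected vertices with coefficients $O(1+|z-x|/\Delta)$. Hence
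$$\operatorname{dist}(z,V)\le C(\Delta+|z-x|)^2.\tag{14}$$
In particular, $x$ is within $C\Delta^2$ of an affine combination of $X_1,\dots,X_{k+1}$ with bounded coefficients. The gap in (E2) places that combination in $\mathcal C^\circ$. Together with (E1), this proves both distance bounds.

It remains to bound $f_t(x)$. Write $r=t^{-1/2}$, $Y=x+rZ$, $L=L_t(Y)$ and $\omega_i=e^{-|X_i-Y|^2/2r^2}$. The plane $L$ minimizes $\sum_i\omega_i\operatorname{dist}(X_i,L)^2$. The range $r>r_0$ contributes $O(1)$ to $\ell_T$, so assume $r\le r_0$ and put $\bar r=\max(r,A\Delta)$.

If $D_l\le\bar r$ and $D_i\ge8(\bar r+r|Z|)$, then
$$\omega_i\le\omega_l\,e^{-D_i^2/4\bar r^2}.\tag{15}$$
By (E3) there are at least $c(\bar r/\Delta)^k$ such indices $l$. Summing (15) using (E1) gives
$$\operatorname{dist}(x,L)\le|x-m_t(Y)|\le C\bar r(1+|Z|).\tag{16}$$

*Above the spacing: $r\ge A\Delta$.* Compare $L$ with the tangent plane. By (E1) and (15),
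$$\sum_i\omega_i\operatorname{dist}(X_i,L)^2\le C\sum_i\omega_iD_i^4\le Cr^4(r/\Delta)^k(1+|Z|)^{k+4}.$$
Every point in the groups of (E3) has weight at least $e^{-(1+|Z|)^2/2}$. Choosing the point nearest to $L$ in each group gives $\operatorname{dist}(x,L)^2\le Cr^4e^{|Z|^2}$.

Take the geometric mean of this bound and the square of (16), with exponents $1/4$ and $3/4$. Taking expectations gives $f_t(x)\le Ct^{-5/4}$. This range contributes $O(1)$.

*Below the spacing: $r<A\Delta$.* Suppose $r|Z|\le\Delta/(2A)$. The gap in (E2) gives $\omega_i\le\omega_l$ whenever $l\le k+1<i$. Compare $L$ with $V$. By (14), (15) and (E1), for $l\le k+1$,
$$\omega_l\operatorname{dist}(X_l,L)^2\le C\sum_{i>k+1}\omega_i(\Delta+D_i)^4\le C\omega_l\Delta^4.$$
The bounded affine combination found above now gives $\operatorname{dist}(x,L)\le C\Delta^2$.

By (16) and Markov's inequality, the event $r|Z|>\Delta/(2A)$ contributes at most $C\Delta^2(r/\Delta)^4$ to $f_t(x)$. Therefore
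$$f_t(x)\le C\Delta^4+C\Delta^{-2}t^{-2}\qquad\big(t>(A\Delta)^{-2}\big).$$
Integrating gives $\ell_T(x)\le C(1+T\Delta^4)$. ∎
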